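# The Price of Sketching Unaggregated Data: A Cube-Root Law for Streams and Mergeable Summaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A traffic summary should estimate the size of any subpopulation of flows without bias and with small variance. If packets are first aggregated into flows, the best summary with $k$ records is known. It takes about $L=\log(n/k)+\log(m/k)$ bits per record, where $n$ is the number of possible keys and $m$ bounds the number of packets. We ask how much memory is needed to attain the same sum of variances on every unaggregated stream.

For $C\log^3(nm)\le k\le\min\{n/2,\,m/\log n\}$, we show that the number of stored bits per record that is necessary and sufficient is

$$\log(n/k)+\max\{\log(m/k),\ \tilde\Theta(L^{1/3})\}+O(\log L).$$

Thus the lack of aggregation costs $\tilde\Theta(L^{1/3})$ bits per record when counters are much shorter than $L^{1/3}$ bits, and only $O(\log L)$ when they are much longer. The lower bound holds for all one-pass algorithms. The upper bound is achieved by an exactly unbiased summary that keeps its guarantee under any sequence of merges fixed in advance. Algorithms that only compare keys for equality, including all variants of sample-and-hold, need a constant factor more than $k$ keys.

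**Keywords:** unaggregated data, variance-optimal sampling, mergeable summaries, space lower bounds.

## 1. INTRODUCTION

A router sees packets, but its operator asks about flows. Each packet carries a key in $[n]$, and the packets with key $i$ form a flow of size $w_i$. A query asks for the total size of a set $J$ of keys that is named after the packets are gone. A summary answers by assigning *adjusted weights* $Y_i$ with $E\,Y_i=w_i$ and returning $Y(J)=\sum_{i\in J}Y_i$. The standard measure of its quality is $\Sigma V=\sum_i \mathrm{VAR}(Y_i)$.

When the flow sizes are known, the best summary with $k$ keys is understood. Let $\tau_k$ solve $\sum_i\min\{1,w_i/\tau_k\}=k$, with $\tau_k=0$ if there are at most $k$ flows. Among unbiased vectors with at most $k$ nonzero entries in expectation, the least value of $\Sigma V$ is

$$\mathrm{OPT}_k=\sum_i w_i(\tau_k-w_i)_+ .$$

VarOpt sampling attains it with $k$ keys [4, 7].

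A router cannot afford to aggregate first. Cohen, Duffield, Kaplan, Lund and Thorup [5] therefore studied summaries computed directly from packets. They proved that adaptive NetFlow, adaptive sample-and-hold and their step sample-and-hold form a chain of decreasing variance, which stops short of weighted sampling from aggregated flows. This leaves the question of how much the lack of aggregation must cost.

Call an algorithm **$k$-optimal** if, on every input of at most $m$ packets, it is unbiased and has $\Sigma V\le \mathrm{OPT}_k$. Its *space* is the maximum number of bits stored between updates. Scratch space within an update is not counted. A summary is *mergeable* [1] if the summary of a union can be computed from the summaries of its two parts. The input is then a binary tree with packets at the leaves, and a stream is the case in which every merge adds one packet. Inputs and trees are fixed independently of the random choices.

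Logarithms are binary. Put

$$\ell=\log(n/k),\qquad c=\log(m/k),\qquad L=\ell+c .$$

These are the lengths of a key, a counter and a record in an optimally encoded table of $k$ flows. If the packets of each flow are consecutive, VarOpt is $k$-optimal in $kL+O(k+\log(nm))$ bits.

### Overview

**THEOREM 1.1.** *There is a constant $C$ such that the following holds whenever $C\log^3(nm)\le k\le\min\{n/2,\,m/\log n\}$.*

*(a) Every $k$-optimal one-pass algorithm uses at least*
$$k\big(\ell+\max\{c,\ L^{1/3}/C\}\big)\ \text{ bits.}$$

*(b) There is a mergeable summary that is $k$-optimal on every tree and never uses more than*
$$k\big(\ell+\max\{c,\ C L^{1/3}\log^{2/3}L\}+C\log L\big)\ \text{ bits.}$$
*Its adjusted weights are nonnegative and have no positive covariances. For every set $J$ of keys,*
$$\mathrm{VAR}(Y(J))\le\sum_{i\in J}\Big[w_i(\tau_k-w_i)_+ + C\big(\tfrac{\log L}{L}\big)^{1/3}\tau_k\min\{w_i,\tau_k\}\Big].$$

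The price of not aggregating therefore has a transition near $c=L^{1/3}$. Well below it, unaggregated streams provably need more memory than aggregated ones, by $L^{1/3}$ bits per record up to a factor $O(\log^{2/3}L)$. Above it, and in particular when $c=\Theta(\ell)$, they need only $O(\log L)$ extra bits per record. Arbitrary merging changes neither bound.

The exponent comes from a trade-off. Tracking flows down to a $1/d$ fraction of the threshold takes about $dk$ short counters that carry no keys. The remaining error has variance $1/d^2$ times the squared threshold, and compensating for it takes $k/d^2$ extra keys. The cost $dk+k\ell/d^2$ is least at $d\approx\ell^{1/3}$. Section 7 shows that every algorithm faces this trade-off.

The summary of Section 4 decides which keys to remember by a separate random process that does not affect the law of the counters. This is possible under merging because thresholds add. The transition appears because both the short counters and the extra keys can be charged to sampled small flows, which need no exact counter (Sections 5 and 6).

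## 2. RELATED WORK

Sample-and-hold is due to Gibbons and Matias [13] and Estan and Varghese [11], and the estimators for its adaptive and step variants to [5]. The closest work is that of Cohen et al. [6]. They compose VarOpt steps over unaggregated data, show that the variance approaches the optimum as the data becomes more aggregated, and show that exact optimality with $k$ keys is impossible in their model.

Priority-based aggregation [10] and Unbiased Space Saving [18] improve accuracy in experiments, and the latter approaches a probability-proportional-to-size sample on i.i.d. streams. These stream algorithms all fall under Theorem 7.4 below. For aggregated data, Szegedy [17] proved that priority sampling [9] with $k+1$ keys attains $\mathrm{OPT}_k$. Other loss functions are treated in [2].

Several of our ingredients are borrowed:

- Bhattacharyya, Dey and Woodruff [3] find heavy hitters by keeping many short hashed identifiers and few full keys. Their bounds are tight up to constant factors, for additive error proportional to the stream length. Our lower bound extends the Index reduction described there.
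- Our threshold rule is modeled on Misra–Gries summaries [14, 1].
- Pairwise mean-preserving steps come from [8, 16], and the resulting Chernoff bounds from [15, 7].
- Giving a counter to a key with probability proportional to its contribution is the rule of [18], used with hashed buckets in [19].

## 3. THRESHOLD SAMPLING

Let $g_t(x)=t^2-(t-x)_+^2=x(t-x)_+ +t\min\{x,t\}$.

**LEMMA 3.1.** *Let $\kappa$ be a positive integer.*

*(a) $\mathrm{OPT}_\kappa=\max_{t\ge0}\big(\sum_i g_t(w_i)-\kappa t^2\big)$, attained at $t=\tau_\kappa$. Hence $\mathrm{OPT}_k\ge \mathrm{OPT}_\kappa+(\kappa-k)\tau_\kappa^2$.*

*(b) Suppose there are more than $\kappa$ flows. Let $H$ be the $\kappa$ largest and $\Lambda$ the total size of the others. Then $\Lambda\le\kappa\tau_\kappa$ and $\mathrm{OPT}_\kappa\ge\tau_\kappa\Lambda/2$.*

PROOF. (a) The derivative in $t$ is $2(\sum_i\min\{w_i,t\}-\kappa t)$. It is positive before $\tau_\kappa$ and nonpositive after it, and the value there is $\mathrm{OPT}_\kappa$.

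(b) Flows outside $H$ are smaller than $\tau_\kappa$, so $\Lambda=\sum_{i\in H}(\tau_\kappa-w_i)_+$. If all of them are at most $\tau_\kappa/2$, they contribute at least $\tau_\kappa\Lambda/2$ to $\mathrm{OPT}_\kappa$. Otherwise all flows in $H$ exceed $\tau_\kappa/2$, and $H$ contributes that much. □

## 4. A SUMMARY WITH ANONYMOUS COUNTERS

Set $d=18+\lceil (L/\log L)^{1/3}\rceil$ and $\varepsilon=160/d^2\le1/2$. Let $N$ be the least multiple of $d^2$ that is at least $\max\{L,2200,10C_0\}$, where the constant $C_0\ge1$ is fixed in Section 6.2. Put

$$\kappa=\lceil(1+C_0/N)k\rceil,\qquad K=\lceil(1+3/N)\kappa\rceil\le 2k .$$

Since $N=O(L)$, we may assume that $k/(N^2\log m)$ exceeds any desired constant.

All summaries share a $2r$-wise independent hash function $h:[n]\to[R]$. Here $r$ is a sufficiently large constant multiple of $\log m$, and $R\in[N^4k,2N^4k)$ is a power of two. We call $h(i)$ the *bucket* of key $i$.

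### 4.1 The reference process

We first describe a process that remembers too many keys. Its state at a node of the tree consists of:

- the number $W$ of packets below the node, and a *threshold* $T$;
- for each bucket $b$, a *fill* $a_b\in[0,T]$, and an *owner* (a key of that bucket) if $a_b>0$;
- for each key $i$, a *surplus* $e_i\ge0$.

Write $\theta=T/d$ and $\eta=T/N$. A leaf has $W=1$, $T=0$ and surplus 1 at its key. Primes mark the two children of a node. A merge has four steps.

1. **Threshold.** Add the children's values of $W$, $a_b$ and $e_i$. Let $Z_b=a_b+\sum_{h(i)=b}e_i$. Choose $T$ as the largest multiple of $1/N$ with $KT+\sum_b(Z_b-T)_+\le W$.

2. **Pouring.** In each bucket, go through the keys in increasing order and move $\min\{e_i,T-a_b\}$ from $e_i$ to $a_b$. The fill now consists of *pieces*: the two inherited fills, which belong to their owners, and the poured amounts. The new owner is the key of a piece chosen with probability proportional to size.

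3. **Rounding.** Round each fill, independently and without bias, to one of its two neighbors in the grid $\{0\}\cup\{j\eta: N/d\le j\le N\}$. The rounding is *coarse* if $a_b<\theta$ and *fine* otherwise.

4. **Pairing.** While two surpluses $x,x^*$ lie in $(0,\eta)$, give one of their keys $\min\{x+x^*,\eta\}$ and the other the remainder. Use the probabilities that preserve both expectations.

Let $y_i$ be the fill owned by $i$, or zero if there is none. Put

$$z_i=y_i+e_i,\qquad A=\sum_b a_b,\qquad P=W-\sum_i e_i .$$

Thus $P$ is the total amount poured in the subtree. A bucket is *full* if $a_b=T>0$, or if $T=0$ and it contains a flow. At a given node, $w$ refers to the packets below that node.

**LEMMA 4.1.** *At every node:*

*(a) $T\ge T'+T''$ and $KT\le P<K(T+1/N)$.*

*(b) Either $T\ge1$ or $T=0$. The latter holds exactly when fewer than $K$ buckets contain flows, and then $e=w$.*

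*(c) Only keys in full buckets have surplus, at most one surplus lies in $(0,\eta)$, and $e_i\le w_i+\eta$.*

PROOF. (a) By induction, $T'+T''$ satisfies the inequality of Step 1, since no summed fill exceeds it. After Step 2 the total surplus is $\sum_b(Z_b-T)_+$, and later steps preserve it. This gives $KT\le P$, and maximality of $T$ gives the upper bound.

(b) If a child has threshold at least 1, use (a). Otherwise the $Z_b$ are the true integer bucket totals. The function $Kt+\sum_b(Z_b-t)_+$ is then convex, equals $W$ at 0, and is linear on $[0,1]$. Its slope there is $K$ minus the number of buckets that contain flows.

(c) The first two claims hold by construction. The third is preserved by addition because $\eta\ge\eta'+\eta''$, and pairing produces values at most $\eta$. □

We process the nodes in a fixed bottom-up order and call the summaries not yet merged the *current forest*. For the analysis, the owner is chosen by successive *duels*. In a duel, a piece $x$ absorbs a piece $x^*$ with probability $x/(x+x^*)$, and is absorbed otherwise.

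**LEMMA 4.2.** *At every node, conditioned on $h$, we have $E z_i=w_i$ and $E\prod_{i\in I}z_i\le\prod_{i\in I}w_i$ for every set $I$ of keys. For fixed $t>0$, $\lambda\ge0$ and $J$,*
$$E\exp\Big(\lambda\sum_{i\in J}\min\{1,z_i/t\}\Big)\le\exp\Big((e^\lambda-1)\sum_{i\in J}\min\{1,w_i/t\}\Big).\tag{1}$$

PROOF. Sum the vectors $z$ over the current forest of the subtree. The sum starts at $w$. Each random step changes one coordinate by a mean-zero amount, or two coordinates by opposite mean-zero amounts. Hence coordinates are martingales and their products are supermartingales.

It follows that $E\prod_{I}\min\{1,z_i/t\}\le\prod_I\min\{1,w_i/t\}$, by bounding the factors with $w_i\ge t$ by 1. For (1), use $e^{\lambda x}\le1+(e^\lambda-1)x$ on $[0,1]$ and expand the product. □

### 4.2 Labels

The actual summary stores $W$, $T$, the fills and the surpluses, but not the owners. Instead, a bucket may have a *label*, which is a stored copy of its owner. Let $\sigma=(1-\varepsilon)T$, a point of the grid, and let $\pi(a)=\min\{1,a/\sigma\}$.

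**LEMMA 4.3.** *Merges can be performed from the stored information so that the following holds. Conditioned on the history of the reference process, the buckets of the current forest are labeled independently, each with probability $\pi(a_b)$.*

PROOF. Steps 1 and 4 and the amounts poured do not involve owners. If $T=0$ there are no labels. Otherwise, treat the buckets independently as follows.

For Step 2, note that $\sigma\ge\sigma'+\sigma''$. Copy the first child's label, or its absence, with probability $\sigma'/\sigma$, and the second child's with probability $\sigma''/\sigma$. With the remaining probability take no label. This accounts for mass $s=\min\{a',\sigma'\}+\min\{a'',\sigma''\}$.

The rest of the fill consists of $(a'-\sigma')_+$, $(a''-\sigma'')_+$ and the poured amounts. The keys of all these are known. Add them one at a time, splitting one if necessary so that $s$ does not jump over $\sigma$. To add an amount $x$ of key $i$:

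- if $s+x\le\sigma$ and there is no label, set the label to $i$ with probability $x/(\sigma-s)$;
- if $s\ge\sigma$, replace the label by $i$ with probability $x/(s+x)$.

Then increase $s$ by $x$.

Condition on the earlier reference history. At every stage the label is $i$ with probability $s_i/\max\{s,\sigma\}$, where $s_i$ is the share of $i$ in $s$. Define the owner to be the label if there is one, and otherwise draw it afresh in proportion to the shares. Then the owner has the law required by Step 2. Independently of the owner, a label is present with probability $\pi(a)$. The intermediate duels can be drawn afterwards, conditioned on their winner.

For Step 3, let $a^\pm$ be the neighbors of $a$ and $q^\pm$ their rounding probabilities. Since $\pi$ is linear between grid points, $q^-\pi(a^-)+q^+\pi(a^+)=\pi(a)$. A labeled bucket moves to $a^\pm$ with probability $q^\pm\pi(a^\pm)/\pi(a)$. An unlabeled one moves there with probability $q^\pm(1-\pi(a^\pm))/(1-\pi(a))$. The label is unchanged. By Bayes' rule the new fill has law $q$, and given the new fill the label has the required probability. □

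### 4.3 Adjusted weights

Define
$$Y_i=e_i+\max\{a_{h(i)},\sigma\}\cdot\mathbf 1[i\text{ is a label}].$$

Conditioned on the reference process, the $Y_i$ are independent, with means $z_i$ and variances $y_i(\sigma-y_i)_+$. By Lemma 4.2 they are unbiased and have no positive covariances. With $\xi=z-w$,
$$\mathrm{VAR}(Y_i)\le E\,\xi_i^2+(1-\varepsilon)\,E\,y_i(T-y_i).\tag{2}$$

If there are at most $\kappa$ flows, then $T=0$ throughout and $Y=w$. From now on assume there are more. Let $\tau=\tau_\kappa>1$, and let $H$ and $\Lambda$ be as in Lemma 3.1(b), all for the entire input. Let $\Lambda_v$ count the packets below node $v$ with keys outside $H$.

## 5. BOUNDS ON THE SIZE

For a quantity $\Phi$, let $\Delta\Phi$ be its value at a node just before Step 3, minus its final values at the two children. If $\Phi$ vanishes at the leaves and rounding preserves its expectation, then $E\sum_v\Delta\Phi$ is the expectation of $\Phi$ at the root.

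**LEMMA 5.1.** *For every fill $a$ we have $\Delta(Ta)\ge0$. A fine rounding of $a$ has variance at most $2\Delta(Ta)/N$. A coarse rounding has variance*
$$a(\theta-a)\le\theta a-\theta'a'-\theta''a''=\Delta(Ta)/d .$$

PROOF. Nonnegativity follows from $a\ge a'+a''$. In the coarse case, also use $a'^2\ge\theta'a'$ and $a''^2\ge\theta''a''$, which hold on the grids.

In the fine case the variance is at most $\eta\delta$, where $\delta$ is the distance from $a$ to $\eta\mathbb Z$. It suffices to show $T\delta\le2\Delta(Ta)$. Assume $T'\ge T''$.

If $T'<T/2$, then $\Delta(Ta)\ge Ta/2\ge T\delta/2$. Otherwise, since $a'T/T'\in\eta\mathbb Z$,
$$T\delta\le T(a-a')+2(T-T')a'.$$
Also $T''\le T/2$ and $a''\le a-a'$, so $\Delta(Ta)\ge (T-T')a'+T(a-a')/2$. □

Let $F$ be the number of full buckets. Let $\Gamma$ be the sum of $a_b/T$ over the other buckets, with $\Gamma=0$ if $T=0$.

**LEMMA 5.2.** *For any fixed constant $C'$, with probability at least $1-m^{-C'}$ the following hold at every node $v$.*

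1. *$|A-P|\le KT/N$. Consequently $(1+1/N)\kappa T\le A\le(1+2/N)KT$.*
2. *At most $F+k/N+1$ keys have a surplus or own a full bucket.*
3. *$\sum_{i\notin H}y_i\le2\Lambda_v+kT/N$.*
4. *$T\le\tau$.*
5. *At most $(1+2\varepsilon)\Gamma+k/N$ buckets that are not full have labels.*

PROOF. There are fewer than $2m$ nodes and at most $m^2$ possible thresholds. We take union bounds over both.

*Item 1.* The consequences follow from Lemma 4.1. Consider a lowest node $v$ where the first inequality fails, and let $t\ge1$ be its threshold. The difference $A-P$ is the sum of the rounding errors in its subtree.

At a node of this subtree where a total of $x$ is poured, Lemma 5.1 bounds the sum of the conditional variances by
$$(T-T')A'+(T-T'')A''+Tx\le 2K(T^2-T'^2-T''^2)+Tx .$$
These bounds sum to at most $2Kt^2+tP\le4Kt^2$.

Freedman's inequality [12] concerns a martingale with increments at most $t$ in absolute value. It bounds the probability of reaching $\pm u$ with total conditional variance at most $V$ by $2\exp(-u^2/(2V+2tu/3))$. Apply it to the errors, stopped before any threshold exceeds $t$. The result is $2\exp(-K/(9N^2))$.

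*Item 2.* Let $\bar T=\max\{T,1\}$. Call a key *large* if $z_i\ge\bar T/N$, and *extra* if it is large and shares its bucket with a large key of smaller index. By Lemma 4.1(c), it suffices to show that the number $X$ of extra keys is at most $k/N$.

Suppose Item 1 holds everywhere, and consider a lowest node where $X>k/N$. Each child has at most $2K$ keys with surplus, so the node has at most $4K$. The other flows have total size at most $P+4K\eta$, by Lemma 4.1(c). Hence $\sum_i\min\{w_i,\bar T\}\le7K\bar T$.

Fix a value $t$ of $\bar T$ that satisfies this inequality, and define large keys using $t$. Put $p_i=\min\{1,Nw_i/t\}$, so that $\sum_ip_i\le\mu:=7KN$.

For any set $I$ of $r$ extra keys there is a disjoint set $I^*$ of at most $r$ large keys with $h(I)\subseteq h(I^*)$. For fixed sets, this inclusion has probability at most $(r/R)^r$. Given $h$, all their keys are large with probability at most $\prod_{I\cup I^*}p_i$, by Lemma 4.2. Therefore
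$$E\binom Xr\le\frac{\mu^r}{r!}\Big(\frac rR\Big)^r\sum_{u\le r}\frac{\mu^u}{u!}\le\frac1{r!}\Big(\frac{e\mu^2}{R}\Big)^r\le\frac1{r!}\Big(\frac k{4N}\Big)^r .$$
Since $r\le k/(2N)$, we get $\Pr[X>k/N]\le2^{-r}$.

*Item 3.* For fixed $t$, inequality (1) with $\lambda=1$ shows that $\sum_{i\notin H}\min\{1,z_i/t\}$ exceeds $2\Lambda_v/t+k/N$ with probability at most $e^{-k/N}$. Take $t=T$.

*Item 4.* It suffices to consider the root. If $T>\tau$, then Item 1 gives
$$\sum_i\min\{1,z_i/\tau\}\ge A/T\ge(1+1/N)\kappa .$$
By (1), this has probability at most $\exp(-\kappa/(3N^2))$.

*Item 5.* Given the reference history, the count is a sum of independent indicators. Its mean is at most $(1+2\varepsilon)\Gamma$, which is $O(k)$ under Item 1. Chernoff's bound gives failure probability $\exp(-\Omega(k/N^2))$. □

Call the event of Lemma 5.2 $\mathcal G$.

**LEMMA 5.3.** *On $\mathcal G$, and always if there are at most $\kappa$ flows, each summary can be encoded in at most*
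$$S_0=k\big(\ell+\max\{c,\,O(L^{1/3}\log^{2/3}L)\}+O(\log L)\big)\ \text{ bits.}$$

PROOF. We use $\log\binom{x}{s}\le s\log(x/k)+k\log e$. The encoding has four parts.

(i) $W$, $T$, the hash function and the lengths of the lists below take $O(\log^2(nm))$ bits.

(ii) There are at most $F+d\Gamma$ nonzero fills. Their buckets, their values and a bit for the presence of a label take $O((F+d\Gamma)\log N+k)$ bits.

(iii) Surpluses are multiples of $N^{-2}$ with sum at most $m$. So $s$ keys with their surpluses take $s(L+2\log N)+O(k)$ bits.

(iv) One bit per surplus key says whether it is a label. The remaining labels take $\ell$ bits each, plus $O(k)$ in total. A label determines its bucket through $h$.

By Items 2 and 5, and since $N\ge L$, the total is at most
$$F(\ell+c)+\Gamma\big(\ell+2\varepsilon\ell+O(d\log N)\big)+O(k\log N).$$
By Item 1 and Lemma 4.1(b), $F+\Gamma\le k+O(k/N)$. Substituting $d$ and $\varepsilon$ gives the claim.

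With at most $\kappa$ flows, the summary is just a table of at most $\kappa$ records. □

## 6. VARIANCE OF ADJUSTED WEIGHTS

Put $\beta=k\tau^2/N\ge1$. All random quantities below are bounded by a fixed polynomial in $m$. We may therefore use $\mathcal G$ inside expectations at a total cost of at most $1/m$. The $O(\cdot)$ terms absorb this cost, and we suppress it. Their constants in Sections 6.1 and 6.2 do not depend on $C_0$.

### 6.1 Sources of error

At the root, write $\xi=\xi^{c}+\xi^{o}$. Here $\xi^c$ collects the coarse roundings, and $\xi^o$ collects the fine roundings, duels and pairings. The second moment of each coordinate is the expected sum of the conditional variances of its steps.

**LEMMA 6.1.** *$E\|\xi^o\|^2=O(\beta)$, and $E(\xi^o_i)^2=O(\tau^2/N)$ for each $i$.*

PROOF. *Fine roundings.* By Lemma 5.1, bucket $b$ contributes at most $(2/N)E[Ta_b]$, evaluated at the root. This is $O(\tau^2/N)$ per bucket and $O(\beta)$ in total.

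*Duels.* Fix $h$ and put $u_i=\min\{w_i,\tau\}$. A duel between pieces $x$ and $x^*$ has variance $xx^*$. Let $D_{ij}$ be the expected total variance of duels between distinct keys $i$ and $j$. It is zero unless $h(i)=h(j)$.

Such a duel lowers the expected product of the two keys' totals by its variance, and no step raises that expectation. Hence $D_{ij}\le w_iw_j$.

The sum of the squares of the pieces of $j$ in the current forest is a submartingale, and such a duel raises its expectation by $xx^*$. Hence $D_{ij}\le E y_j^2\le\tau u_j$, and symmetrically $D_{ij}\le\tau u_i$.

Together these bounds give $D_{ij}\le u_iu_j$. Averaging over $h$, key $i$ receives variance at most $u_i\kappa\tau/R$. All keys together receive at most $\kappa^2\tau^2/R$.

*Pairings.* Consider $\min\{e_i,\eta\}^2$, summed over the current forest. Adding two summaries does not decrease it. Pouring $x$ decreases it by at most $2\eta x$, and a pairing raises its expectation by the variance of that step.

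So key $i$ receives variance at most $E[\eta^2\mathbf 1[e_i>0]+2\eta P_i]$. Here $\eta$ and $e_i$ are taken at the root, and $P_i$ is the total poured by $i$. Now use $\eta\le\tau/N$, $EP_i=Ey_i\le\tau$ and $\sum_iP_i=P\le2K\tau$, together with the bound of $2K$ on the number of surpluses. □

**LEMMA 6.2.** *With $T$ the threshold at the root:*

*(a) $E\big[(\xi_i^c)^2\mathbf 1[T\le s]\big]\le s^2/d^2$ for every $i$ and $s>0$.*

*(b) $\sum_{i\in H}E(\xi_i^c)^2\le8\tau\Lambda/d^2$.*

*(c) $E(\xi_i^c)^2\le\tau w_i/d$ for every $i$.*

PROOF. Fix a bucket with fill $a$, and let $\Phi=\theta(\theta-a)_+\ge0$. Rounding preserves the expectation of $\Phi$. At each node, the coarse variance in the bucket is at most
$$\mathbf 1[a<\theta]\,\Delta(\theta^2)-\Delta\Phi .\tag{3}$$
For $a<\theta$ this follows from Lemma 5.1 and $\theta^2-\Phi=\theta\min\{a,\theta\}$. For $a\ge\theta$ the variance is zero and $\Delta\Phi\le0$. Summed up to any stopping time, the terms $-\Delta\Phi$ have nonpositive expectation.

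(a) Stop just before the sum of the thresholds in the current forest would exceed $s$. This sum never decreases, so no stop occurs when $T\le s$. The terms $\Delta(\theta^2)$ are nonnegative, and up to the stop they sum to at most $s^2/d^2$.

(b) Let $q_v$ count the buckets of $h(H)$ with $a<\theta$ before rounding at $v$. After rounding, their fills are at most $T/2$. Buckets outside $h(H)$ have owners outside $H$. Items 1 and 3 of Lemma 5.2 give
$$(1+1/N)\kappa T\le A\le\kappa T-q_vT/2+2\Lambda_v+kT/N .$$
Thus $q_vT\le4\Lambda_v$, and
$$q_v\Delta(T^2)\le8\Lambda_v\big(T-\max\{T',T''\}\big)\le8\,\Delta(\Lambda_vT).$$
The right side telescopes to at most $8\Lambda\tau$. Now sum (3) over $h(H)$.

(c) Let $p$ be the total size of the pieces of $i$ before the duels at a node. Key $i$ becomes the owner with probability $p/a$. If $a<\theta$, its expected coarse variance is
$$p(\theta-a)\le p(\theta-p)\le\theta p-\theta'y_i'-\theta''y_i''.$$
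The right side is nonnegative in all cases, and $p$ is the conditional mean of the new $y_i$. Summing over the nodes gives $E[\theta y_i]\le\tau w_i/d$. □

Since $d\ge18$, these lemmas and Lemma 3.1(b) imply
$$E\|\xi\|^2\le\tfrac12\mathrm{OPT}_\kappa+O(\beta)=O(k\tau^2),\qquad E\xi_i^2=O(\tau^2/d^2).\tag{4}$$

### 6.2 The sum of variances

**THEOREM 6.3.** *If $C_0$ is a sufficiently large constant, then $\Sigma V\le\mathrm{OPT}_k-\beta$.*

PROOF. Let $Q=\sum_iy_i(T-y_i)$. We have $y_i(T-y_i)=g_T(y_i)-Ty_i\le g_T(z_i)-Ty_i$. On $\mathcal G$ we also have $A\ge\kappa T$. Hence
$$Q\le\sum_ig_T(z_i)-\kappa T^2 .$$

Define
$$\rho_i=(z_i-T)_+^2-(w_i-T)_+^2-2(w_i-T)_+\xi_i .$$
The derivative of $(x-T)_+^2$ is 2-Lipschitz, so $\rho_i\le\xi_i^2$. Expanding $g_T(x)=2Tx-x^2+(x-T)_+^2$ gives the identity
$$\xi_i^2+g_T(z_i)=g_T(w_i)+2(T-w_i)_+\xi_i+\rho_i .$$
Lemma 3.1(a) holds for every $t$, so it applies to the random $T$. On $\mathcal G$ we obtain
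$$\|\xi\|^2+Q\le\mathrm{OPT}_\kappa+2\int_0^\tau\Big|\sum_{i:w_i<s}\xi_i\Big|\,ds+\sum_i\rho_i .\tag{5}$$

The $\xi_i$ have mean zero and no positive covariances. By (4), the integral has expectation $O(\sqrt k\,\tau^2)$. This is $O(\beta)$ because $k\ge N^2$.

For the last sum, the keys in $H$ contribute at most $8\tau\Lambda/d^2+O(\beta)$, by Lemmas 6.1 and 6.2(b). For the other keys we may assume $T>0$, since otherwise $\xi=0$. We claim that
$$\rho_i\le4(w_i/T+1/N)\,\xi_i^2 .$$
This is clear if $w_i\ge T/2$. Otherwise $\rho_i=(z_i-T)_+^2$, which is nonzero only if $\xi_i>T/2$. Moreover $(z_i-T)_+\le e_i\le w_i+\eta\le T$. So $\rho_i\le4(w_i+\eta)^2\xi_i^2/T^2$, which proves the claim.

Combining the claim with $\rho_i\le\xi_i^2$ gives
$$\rho_i\le8(w_i/T+1/N)(\xi_i^c)^2+2(\xi_i^o)^2 .$$
Applying Lemma 6.2(a) at $s=\tau,\tau/2,\tau/4,\dots$ gives
$$E\big[(\xi_i^c)^2\,T^{-1}\,\mathbf 1[0<T\le\tau]\big]\le4\tau/d^2 .$$
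With Lemmas 6.1 and 6.2(c), the keys outside $H$ therefore contribute at most $32\tau\Lambda/d^2+O(\beta)$. In total,
$$E\sum_i\rho_i\le40\tau\Lambda/d^2+O(\beta)\le\tfrac\varepsilon2\mathrm{OPT}_\kappa+O(\beta).$$

Now (2), (4) and (5) give
$$\Sigma V\le(1-\varepsilon)E\big[\|\xi\|^2+Q\big]+\varepsilon E\|\xi\|^2\le\mathrm{OPT}_\kappa+O(\beta).$$
Finally, $\mathrm{OPT}_\kappa\le\mathrm{OPT}_k-C_0\beta$ by Lemma 3.1(a). □

### 6.3 Individual flows

**LEMMA 6.4.** $\mathrm{VAR}(Y_i)\le w_i(\tau-w_i)_+ +O(\tau\min\{w_i,\tau\}/d)$.

PROOF. Keys that do not occur have $Y_i=0$. For the others, let $\varphi(x)=x(\tau-x)_+$. If $e_i>0$ then $y_i\in\{0,T\}$, and otherwise $y_i=z_i$. So on $\mathcal G$ we have $y_i(T-y_i)\le\varphi(z_i)$, and (2) gives
$$\mathrm{VAR}(Y_i)\le E\xi_i^2+E\varphi(z_i).$$

If $w_i\ge\tau/2$, use (4) and the fact that $\varphi$ is $\tau$-Lipschitz on $[0,\infty)$.

If $w_i<\tau/2$, the right side equals $\varphi(w_i)+E[z_i(z_i-\tau)_+]$. On $\mathcal G$ we have $z_i\le2\tau$ and $(z_i-\tau)_+\le w_i+\tau/N$. Markov's and Chebyshev's inequalities give $\Pr[z_i>\tau]\le\min\{w_i/\tau,\,O(d^{-2})\}$. The last expectation is therefore $O(\tau w_i/d^2)$. □

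Since $\tau\le\tau_k$ and covariances are nonpositive, this gives the subpopulation bound of Theorem 1.1(b).

### 6.4 A hard memory limit

Two safeguards enforce the space bound outside $\mathcal G$ without introducing bias.

*Too many labels.* Suppose the encoding exceeds $S_0$ bits, or a child has used this safeguard. We then replace part (iv) by a single label with an integer multiplier.

Ordinary labels have multiplier 1 and discarded labels have multiplier 0. A label copied in a merge keeps its multiplier. We retain one label with probability proportional to its multiplier, and give it the sum of all multipliers. Its term in $Y_i$ is scaled accordingly.

The presence bits are kept. They suffice to run Lemma 4.3, which only copies labels, each to at most one label of the parent. Condition on the run without safeguards. Each multiplier then has mean 1, and each product of two has mean at most 1. So the means of the $Y_i$ are unchanged, and their cross moments do not increase.

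*Too many counters.* If parts (i)–(iii) alone exceed $S_0$ bits, we *collapse* the summary. We compute its adjusted weights and keep one key, chosen in proportion to them, with their total. A summary that meets a collapsed one in a merge is collapsed together with it.

These decisions depend only on the reference history. Given that history, a collapse replaces $z$ by a vector with the same mean and no larger cross moments. The martingale argument of Lemma 4.2 therefore still gives unbiasedness and nonpositive covariances.

Multipliers and collapsed totals are polynomial in $m$, so the space is at most $S_0+O(\log(nm))$. Neither safeguard acts on $\mathcal G$, or when there are at most $\kappa$ flows. They change $\Sigma V$ and each individual variance by at most $1/m$, which Theorem 6.3 and Lemma 6.4 absorb. This proves Theorem 1.1(b).

## 7. LOWER BOUNDS

In this section the algorithm has free access to unlimited random bits, and its output may be any real vector. The parameters $d$ and $h$ are local to the section.

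### 7.1 Errors on large flows force extra keys

Let $d\ge4$ and $M=dk$. Consider a distribution on streams with $M$ flows. Exactly $h\le k/2$ of them are *heavy* and have size at least $D+1$. The others are *light* and have size 1 or 2, and their total $U$ has variance at most $M$.

Let $V_h$ be the expected sum of squared errors on the heavy flows. For $0\le\gamma<1$, call a key *listed* if $|Y_i|>\gamma$.

**LEMMA 7.1.** *On these streams $\mathrm{OPT}_k\le8d^2k$. For a $k$-optimal algorithm, the expected number of listed flows is at least*
$$(1-\gamma)^2\Big(k-1+\frac{V_h}{16d^2}\Big)-\frac{8d^2k}{D^2}.$$

PROOF. Sampling every heavy flow, and each light flow with probability $(k-h)w_i/U\le1$, shows that
$$\mathrm{OPT}_k\le\frac{U^2}{k-h}-\sum_{\rm light}w_i^2\le8d^2k .$$
Put $u=EU\in[M/2,2M]$, so that $EU^2\le u^2(1+1/k)$. Unbiasedness and $k$-optimality give
$$E\sum_{\rm light}Y_i^2\le\frac{u^2(1+1/k)}{k-h}-V_h .$$

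Let $p$ be the expected number of listed light flows. By unbiasedness and Cauchy–Schwarz,
$$(1-\gamma)u\le E\sum_{\text{light, listed}}Y_i\le\Big(p\,E\sum_{\rm light}Y_i^2\Big)^{1/2}.$$
Using $1/(1+x)\ge1-x$ and $(k-h)/u\ge1/(4d)$, we get
$$p\ge(1-\gamma)^2\big(k-h-1+V_h/(16d^2)\big).$$

An unlisted heavy flow has squared error at least $D^2$. So the expected number of these is at most $8d^2k/D^2$. □

### 7.2 Arbitrary algorithms

**THEOREM 7.2.** *If $\ell$ exceeds an absolute constant, $k\ge\ell$ and $m\ge k\ell$, then every $k$-optimal one-pass algorithm uses $S\ge k\ell+\Omega(k\ell^{1/3})$ bits.*

Take $d=\lceil\ell^{1/3}\rceil$, $D=\lfloor\ell\rfloor$ and $\gamma=1/\ell$. Fix $M=dk$ disjoint blocks of $B=\lfloor n/M\rfloor$ keys. Choose a uniform key $X_j$ from block $j$ and a uniform size $s_j\in\{1,2\}$, all independently.

The *first phase* presents $s_j$ packets of $X_j$ for each $j$. The *second phase* chooses a uniform set of $h=\lfloor k/2\rfloor$ indices and presents $D$ more packets for each. There are at most $k\ell$ packets in all.

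Lemma 7.1 applies after either phase, with $h=0$ after the first. Let $\Omega_1$ and $\Omega_2$ be the states after the two phases, each together with all the random bits.

**LEMMA 7.3.** *If after phase $\nu$ the expected number of listed flows is $p$, then $I(X;\Omega_\nu)\ge p(\ell-O(\log\ell))-2k$.*

PROOF. The set $\mathcal L$ of listed keys is a function of $\Omega_\nu$. Chebyshev's inequality for the absent keys gives $E|\mathcal L|\le M+8d^2k\ell^2\le k\ell^3$.

Let $\lambda=\log(B/\ell^3)=\ell-O(\log\ell)$, and let $\mathcal L_j$ be the part of $\mathcal L$ in block $j$. The Donsker–Varadhan inequality states that $I(X_j;\Omega_\nu)\ge Ef-\log\tilde E\,2^f$ for bounded $f$, where $\tilde E$ uses the product of the marginals. Taking $f=\lambda\mathbf 1[X_j\in\mathcal L]$ gives
$$I(X_j;\Omega_\nu)\ge\lambda\Pr[X_j\in\mathcal L]-\log\big(1+2^\lambda E|\mathcal L_j|/B\big)\ge\lambda\Pr[X_j\in\mathcal L]-2E|\mathcal L_j|/\ell^3 .$$
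The $X_j$ are independent, so $I(X;\Omega_\nu)\ge\sum_jI(X_j;\Omega_\nu)$. □

PROOF OF THEOREM 7.2. We may assume $S\le k\ell+M/100$.

The stream could end after the first phase. Lemmas 7.1 and 7.3 therefore give $I(X;\Omega_1)\ge k\ell-O(k\log\ell)$. Since $I(X,s;\Omega_1)\le S$, the chain rule gives
$$I(s;\Omega_1\mid X)\le M/100+O(k\log\ell)\le M/50 .$$

Thus the entropy of $s_j$ given $(\Omega_1,X)$ is at least $0.98$ on average over $j$. A bit with variance $v$ has entropy at most $2\sqrt v$. By Jensen's inequality, the average of $E\,\mathrm{VAR}(s_j\mid\Omega_1,X)$ is at least $0.49^2>1/5$.

The final output is a function of $\Omega_1$, $X$ and the heavy set, and the heavy set is independent of $(\Omega_1,X,s)$. Hence $V_h\ge h/5$.

By Lemma 7.1, the expected number of listed flows after the second phase is $k+\Omega(k/d^2)-O(k/\ell)$. Lemma 7.3 now gives
$$S\ge I(X;\Omega_2)\ge k\ell+\Omega(k\ell/d^2)-O(k\log\ell)=k\ell+\Omega(k\ell^{1/3}).\qquad\square$$

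PROOF OF THEOREM 1.1(a). On inputs with exactly $k$ flows we have $\mathrm{OPT}_k=0$, so the output is exact with probability 1. There are $\binom nk\binom mk\ge2^{kL}$ such weight vectors. Fixing the random bits shows that $S\ge k(\ell+c)$. This bound also holds for aggregated streams.

If $c\ge\ell$ or $\ell$ is bounded, then $c=\Omega(L)$ and we are done. Otherwise $\ell\ge L/2$, and Theorem 7.2 applies. □

### 7.3 Flow caches

A *flow cache* holds a bounded number of keys and any amount of other data. It learns only which held key, if any, an arriving key equals. It gives nonzero adjusted weights only to held keys. The stream algorithms of [5, 6, 10, 18] are flow caches.

**THEOREM 7.4.** *If $k$, $n/k$ and $m/k$ exceed absolute constants, then a $k$-optimal flow cache must hold $(1+\Omega(1))k$ keys.*

PROOF. Assume that it holds at most $2k$ keys. Present $M=16k$ fixed flows, half of size 1 and half of size 2. Then choose $h=\lfloor k/2\rfloor$ of them uniformly and in random order, and give each $D$ more packets.

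Fix the random bits and all choices except the $j$th. At least $5k$ of the remaining candidates of each size are not held after the first phase. The algorithm sees the same sequence of test results whichever of these is chosen, so it gives the chosen flow the same adjusted weight. The conditional mean squared error is therefore at least $\frac5{16}\cdot\frac12>\frac17$.

Hence $V_h\ge h/7$. Apply Lemma 7.1 with $d=16$, $\gamma=0$ and a large constant $D$. □

## 8. CONCLUSION AND FURTHER WORK

In the parameter range of Theorem 1.1, the variance of optimal sampling can be attained without aggregation, on any merge tree. The necessary overhead is about the cube root of the record length, and it falls to at most logarithmic once counters are longer than that. Flow caches cannot achieve a vanishing relative overhead in the number of keys.

**The remaining factor.** Our bounds on the cube-root term differ by a factor $O(\log^{2/3}L)$. It comes from spending $O(\log L)$ bits on each anonymous counter.

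**Exact totals.** VarOpt also reports the total size exactly. Our summary has no positive covariances, but its total is not exact. We do not know whether the same space suffices for both properties.

**Processing time.** A merge takes expected time polynomial in the size of the summaries, and we have not optimized the constants. Achieving these bounds with constant time per packet and little scratch space remains open.
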